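# Measuring Incentive Compatibility for a Population of Advertisers

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many auctions it takes to measure the incentive compatibility (IC) regret of a black-box ad auction across a population of advertisers. We assume only that expected allocation and payment are nondecreasing in the bid. Suppose that $N$ auctions are available and bids lie on a fine grid $B$, and put $t=N/\ln|B|$. The minimax error is $\Theta(t^{-1/3})$ for a single advertiser and for the worst-affected advertiser. For the *average* IC regret over uniformly distributed values it is $\Theta(t^{-2/5})$, so the average is strictly easier to measure than one of its terms. For the $L_q$ norm the exponent is $\min\{\frac25,\frac13+\frac1{6q}\}$, with a transition at $q=5/2$. These rates are instances of one formula. Up to a polylogarithmic factor in $N$, it gives the minimax error for every $q$ and every value distribution bounded away from zero.

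## 1 Introduction

An advertiser seldom sees the code of the auctions she enters. She can submit bids and record what she wins and pays. Feng, Schrijvers and Sodomka [1] proposed using this feedback to measure *IC regret*,

$$r(v)=\max_{b\in B}u(v,b)-u(v,v),$$

where $u(v,b)$ is the expected utility of bidding $b$ with value $v$. Their *advertiser problem* asks for $r(v)$ at one value. Their *demand-side platform (DSP) problem* asks for $\max_v r(v)$.

A platform knows the distribution $D$ of its clients' values, so it has a third natural question: how much do its clients lose on average by bidding truthfully? We call the estimation of $\mathbb E_{v\sim D}\,r(v)$, or more generally of the $L_q(D)$ norm of $r$, the *population problem*.

This looks harder than the advertiser problem, since it involves a best response for every value. We show that it is polynomially easier. An advertiser's regret is hard to measure when many bids with different allocations are all nearly optimal for her. An auction can arrange this for one value, but not for many separated values, because all advertisers face the same allocation and payment rules. Quantifying this conflict determines the minimax rate.

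Section 2 gives the model. Section 3 treats the advertiser and DSP problems, and Section 4 the population problem. Section 5 gives matching lower bounds. Section 6 considers coarser grids and continuous bids. The two longer proofs are in the appendix.

### 1.1 Related Work

Lahaie et al. [2] introduced black-box tests of incentive compatibility. Feng et al. [1] posed the measurement of IC regret as a bandit problem. They bound a signed pseudo-regret in terms of the gaps between bids, with a factor $|B|$ or $|B|^2$. We bound two-sided error, independently of the gaps and with logarithmic dependence on $|B|$, at the price of a monotonicity assumption.

Deng et al. [3] propose a different metric, based on small bid perturbations. Balcan, Sandholm and Vitercik [4] estimate approximate IC of a known mechanism from sampled types. Dütting et al. [5] use regret averaged over types to train mechanisms. Milionis and Pires [6] test, with exact queries, whether a mechanism agrees with an IC mechanism on most inputs. They note that this does not control the gain from misreporting, and leave that question open.

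The exponent $1/3$ is familiar from posted pricing [7, 8]. Paes Leme et al. [9] obtain $\tilde O(\epsilon^{-5/2})$ pricing queries for learning a *regular* distribution, where concavity is assumed. We assume no concavity. To our knowledge, the black-box complexity of the population problem has not been studied.

### 1.2 Contributions

1. We determine the minimax error of the advertiser problem, the DSP problem and the uniform average up to constant factors, including the dependence on $|B|$.
2. We define an explicit functional $\Phi_q$ that gives the minimax error for general $D$ and $q$, up to a factor $O(\ln^4N)$.
3. Our lower bounds hold even for distinguishing an exactly IC auction from a manipulable one. For uniform values, the exponents persist under Lipschitz rules.

The table summarizes the rates on a uniform grid with $N^2\le|B|\le e^N$, where $t=N/\ln|B|$. In the first and last rows, values are bounded away from zero.

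| Quantity | Minimax error |
|---|---|
| IC regret of one value | $\Theta(t^{-1/3})$ |
| Largest IC regret | $\Theta(t^{-1/3})$ |
| Average, uniform values | $\Theta(t^{-2/5})$ |
| $L_q$ norm, uniform values | $\tilde\Theta(t^{-\min\{2/5,\ 1/3+1/(6q)\}})$ |
| $L_q$ norm, any $D$ | $\tilde\Theta(\Phi_q(D,t))$ |

## 2 Model and Preliminaries

### 2.1 Auctions for a Test Bidder

Bids and values lie in a finite set $B\subset[0,1]$. A test bidder enters at most $N\ge3$ auctions, and may choose each bid using all earlier outcomes.

**Assumption 2.1 (Stochastic auctions).** A bid $b$ returns an allocation and a payment $(\tilde g,\tilde p)\in[0,1]^2$. The pair is drawn independently of the past from an unknown law that depends on $b$ and has mean $(g(b),p(b))$.

**Assumption 2.2 (Monotonicity).** Both $g$ and $p$ are nondecreasing.

Monotonicity holds in every IC auction. It also holds in first-price, second-price and generalized second-price auctions, including with reserve prices proportional to the bid. Without it, a single profitable bid can be hidden anywhere, and $\Omega(|B|)$ auctions are needed.

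Write $u(v,b)=vg(b)-p(b)$ and $U(v)=\max_bu(v,b)$. Then $r(v)=U(v)-u(v,v)\in[0,1]$. A bid $b$ is *$\eta$-optimal* for $v$ if $u(v,b)\ge U(v)-\eta$.

### 2.2 Measurement Model

Let $D$ be a known distribution on $B$.

**Definition 2.3 (Population IC regret).** For $1\le q<\infty$, let $R_q=(\mathbb E_{v\sim D}\,r(v)^q)^{1/q}$. Let $R_\infty$ be the maximum of $r$ on the support of $D$.

A point mass gives the advertiser problem. Full support with $q=\infty$ gives the DSP problem.

**Definition 2.4 (Minimax error).** $\mathcal E_q(D,N)$ is the infimum of those $\epsilon$ for which some algorithm, on every auction satisfying the assumptions, estimates $R_q$ within $\epsilon$ with probability at least $2/3$.

Put $L=\ln(|B|N)$. Positive constants $c,C$ may change from line to line, and never depend on $B$, $D$ or $N$. An algorithm that exhausts its budget or reaches an undefined step outputs $0$.

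### 2.3 More Related Work

Our algorithms combine noisy binary search [10, 11], zooming [12], and multilevel Monte Carlo [13] with randomized levels [14]. Giles and Goda [15] apply multilevel methods to the expected maximum of finitely many conditional means. Lemma 4.2 is a quantitative form of the standard fact that best responses are monotone [16]. It is similar in spirit to the winner-gap bounds of smoothed analysis [17].

We use the following result, which is the case of threshold $1/2$ in [11, Theorem 1.1].

**Lemma 2.5 (Gretta and Price).** Consider $K$ coins with biases $0=\pi_1\le\dots\le\pi_K=1$, and let $0<\eta<1/4$ and $0<\zeta<1/2$. With $O(\eta^{-2}\ln(K/\zeta))$ flips one can find, with probability at least $1-\zeta$, an index $i$ such that $[\pi_i,\pi_{i+1}]$ meets $(\frac12-\eta,\frac12+\eta)$.

## 3 The Advertiser and DSP Problems

Adjacent bids can have very different outcomes, so we measure distance using the nondecreasing function $\sigma=(g+p)/2$. By monotonicity,

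$$|u(v,b)-u(v,b')|\le2|\sigma(b)-\sigma(b')|.\tag{1}$$

For $0\le j\le\log_2N$, put $h_j=2^{-j}$. The *cells* of level $j$ are the $2^j$ closed dyadic intervals of length $h_j$ in $[0,1]$.

To *probe* a cell with midpoint $\theta$ and length $h$, treat each bid $b$ as a coin of bias $(1+\sigma(b)-\theta)/2$. One auction simulates one flip. Add dummy coins of bias $0$ and $1$ at the ends. Lemma 2.5 with $\eta=h/8$ finds consecutive bids $b^-<b^+$ such that

$$\sigma(b^-)\le\theta+h,\qquad\sigma(b^+)\ge\theta-h,\tag{2}$$

where a condition on a dummy is vacuous. Estimate $g$ and $p$ within $h$ at whichever of $b^\pm$ are real bids. If one of them has estimated $\sigma$ within $2h$ of $\theta$, choose such a bid as the cell's *representative*. To *sweep* a level is to probe all its cells.

**Algorithm 1: Regret-Zoom$(v)$.** Start with the cell $[0,1]$ active and $r_{-1}(v)=0$. For $j=0,1,\dots$:

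1. Probe the active cells. Give each cell with a representative $b$ the score $v\hat g(b)-\hat p(b)$. Let $\hat U_j$ be the largest score.
2. Obtain an estimate $\hat u_j$ of $u(v,v)$ within $8h_j$. Use Lemma 3.2(c) if level $j$ has been swept, and otherwise bid $v$ repeatedly.
3. Set $r_j(v)=\max\{r_{j-1}(v),\ \hat U_j-\hat u_j-10h_j\}$.
4. A cell *survives* if its score is at least $\hat U_j-12h_j$. The two halves of each survivor are active at level $j+1$.

**Theorem 3.1.** With probability $0.99$, one can estimate $r(v)$ within $O((L/N)^{1/3})$ simultaneously for all $v\in B$. Hence $\mathcal E_q(D,N)=O((L/N)^{1/3})$ for all $D$ and $q$.

We store and reuse the result of each probe, and of each direct estimate in step 2. We may therefore regard all these results as a table that is drawn in advance and read on demand. The table has $O(N+|B|\ln N)$ entries. With $O(L4^j)$ auctions per entry of level $j$, Lemma 2.5, Hoeffding's inequality and a union bound make all entries correct with probability $0.99$.

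**In all upper-bound proofs we fix a correct table.** Every quantity in Algorithm 1 is then a deterministic function of $v$.

**Lemma 3.2.** At a level with cell length $h$:

- (a) The representative $b$ of a cell with midpoint $\theta$ satisfies $|\sigma(b)-\theta|\le3h$.
- (b) A cell that contains $\sigma(b')$ for some bid $b'$ has a representative.
- (c) A sweep determines $u(v,v)$ within $8h$ for every $v\in B$.

*Proof.* Part (a) is immediate. For (b), if $b'\le b^-$, then $\theta-h\le\sigma(b')\le\sigma(b^-)\le\theta+h$, so $b^-$ qualifies. Otherwise $b'\ge b^+$, and $b^+$ qualifies in the same way.

For (c), take the leftmost cell with $v\le b^-$. Then $v$ is at least the $b^+$ of the preceding cell, if there is one. In either case (2) gives $\theta-2h\le\sigma(v)\le\sigma(b^-)\le\theta+h$. By (1), the number $v\hat g(b^-)-\hat p(b^-)$ is within $6h+2h$ of $u(v,v)$. If no cell has $v\le b^-$, use the $b^+$ of the last cell, for which $1-2h\le\sigma(b^+)\le\sigma(v)\le1$. ∎

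**Lemma 3.3.** For all $v$ and $j$,

$$0\le r_{j-1}(v)\le r_j(v)\le r(v)\le r_j(v)+28h_j.\tag{3}$$

Moreover, the representative of each survivor at level $j$ is $24h_j$-optimal for $v$.

*Proof.* Let $b^*$ be a best response for $v$, and put $h=h_j$. Suppose inductively that some active cell contains $\sigma(b^*)$. By Lemma 3.2 and (1), it has a representative that is $8h$-optimal. Scores are accurate within $2h$. Hence this cell scores at least $U(v)-10h$, and no cell scores more than $U(v)+2h$. The cell therefore survives, which continues the induction.

It follows that $U(v)-10h\le\hat U_j\le U(v)+2h$, which gives (3). A survivor's representative has utility at least $\hat U_j-14h\ge U(v)-24h$. ∎

### 3.1 Proof of Theorem 3.1

Sweeping levels $0,\dots,j$ costs $O(L8^j)$ auctions and determines $r_j(v)$ for every $v$. Take the largest affordable $j$ and apply (3). If no level is affordable, the claim is trivial. ∎

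## 4 The Population Problem

Most values need far less than a sweep. Let $m_j(v)$ be the largest number of active cells at any level up to $j$, and put $w_j(v)=4^jm_j(v)$. Running Regret-Zoom$(v)$ through level $j$ costs $O(Lw_j(v))$ auctions. Both numbers are known once level $j-1$ is complete, and

$$1\le m_j\le2^j,\qquad4w_j\le w_{j+1}\le8w_j.\tag{4}$$

**Algorithm 2: Average-Regret$(J)$.** For $j=0,\dots,J$, draw $n_j=\lceil(h_j/h_J)^{9/4}\rceil$ fresh values from $D$, and average $r_j(v)-r_{j-1}(v)$ over them. Output the sum of these averages.

**Theorem 4.1.** Suppose that $D(I)\le\kappa|I|$ for every interval $I$ of length at least $1/N$. Then

$$\mathcal E_1(D,N)=O\big(\kappa^{1/5}(L/N)^{2/5}\big).$$

The proof rests on two covering lemmas. Call a value *$(\eta,\omega)$-flat* if it has two $\eta$-optimal bids whose allocations differ by at least $\omega$.

**Lemma 4.2.** The $(\eta,\omega)$-flat values can be covered by at most $2/\omega$ intervals of length $4\eta/\omega$.

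*Proof.* Let $g^-(v)$ and $g^+(v)$ be the least and greatest allocations among the $\eta$-optimal bids for $v$. If $b$ is $\eta$-optimal for $v$ and $b'$ is $\eta$-optimal for $v'>v$, adding the two optimality inequalities gives

$$(v'-v)(g(b)-g(b'))\le2\eta.$$

Let $v_1$ be the least flat value, and let $v_{i+1}$ be the least flat value above $v_i+4\eta/\omega$. Then

$$g^-(v_{i+1})\ge g^+(v_i)-\omega/2\ge g^-(v_i)+\omega/2.$$

Since $0\le g^-(v_i)\le1-\omega$, the sequence has at most $2/\omega$ terms. The intervals $[v_i,v_i+4\eta/\omega]$ form the cover. ∎

**Lemma 4.3.** For $m\ge1$, the set $\{v:m_j(v)\ge m\}$ can be covered by at most $C/(mh_j)$ intervals of length $1/m$.

*Proof.* The set is empty if $mh_j>1$. Otherwise the claim is trivial for $m\le76$, so let $m>76$.

If $m_j(v)\ge m$, some level $i<j$ has at least $m/2$ survivors. By Lemma 3.2(a), two of their representatives $b<b'$ satisfy $\sigma(b')-\sigma(b)\ge(m/2-7)h_i$. Both bids are $24h_i$-optimal, so $p(b')-p(b)\le g(b')-g(b)+24h_i$. Therefore

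$$g(b')-g(b)\ge(m/2-19)h_i\ge mh_i/4.$$

Thus $v$ is $(24h_i,mh_i/4)$-flat. By Lemma 4.2, such values are covered by at most $8/(mh_i)$ intervals of length $384/m$. Subdivide these intervals and sum over $i<j$. ∎

### 4.1 Proof of Theorem 4.1

By Lemma 4.3,

$$D(m_j\ge m)\le\frac{C\kappa}{m^2h_j}.\tag{5}$$

Since $\kappa\ge1$, integration gives $\mathbb E\,m_j\le C\sqrt{\kappa/h_j}$, and hence $\mathbb E\,w_j\le C\sqrt\kappa\,h_j^{-5/2}$. Put $\epsilon=h_J$. The expected cost of Algorithm 2 is at most

$$CL\sqrt\kappa\sum_{j\le J}(h_j/\epsilon)^{9/4}h_j^{-5/2}\le CL\sqrt\kappa\,\epsilon^{-5/2}.$$

By (3), the bias is at most $28\epsilon$, and $0\le r_j-r_{j-1}\le56h_j$. The variance is therefore at most

$$C\sum_{j\le J}h_j^2/n_j\le C\epsilon^2\sum_{j\le J}(\epsilon/h_j)^{1/4}\le C\epsilon^2.$$

Choose the largest $J$ for which the cost bound is at most $N/10$. If there is none, the theorem is trivial. Markov's and Chebyshev's inequalities finish the proof. ∎

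Inequality (5) also helps individual advertisers. For any fixed auction and $x\ge1$, all but an $O(\kappa/x^2)$ fraction of them can measure their own regret within $\epsilon$ from $O(xL\epsilon^{-5/2})$ auctions.

### 4.2 Arbitrary Distributions and Norms

Let $Q_D(k,\ell)$ be the largest $D$-mass of a union of $k$ closed intervals of length $\ell$. For $t>0$, put $\delta_s=(st)^{-1/3}$ and define

$$\Phi_q(D,t)=\max_{1\le s\le k}\ \delta_s\Big(\frac sk\,Q_D(k,k\delta_s)\Big)^{1/q},\tag{6}$$

where $s$ and $k$ are integers. Set $\Phi_\infty(D,t)=t^{-1/3}$. We use the same definitions for nonzero measures of mass less than one.

The formula describes an auctioneer who prepares $k$ groups of values and offers a hidden discount to $s$ of them. A discount of order $\delta_s$ escapes detection, and it benefits an interval of values of length about $k\delta_s$.

The function $\Phi_q$ is nonincreasing in $t$. Subdividing intervals shows that

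$$\Phi_q(D,t)\le2A^{2/3}\,\Phi_q(D,At)\qquad(A\ge1).\tag{7}$$

**Theorem 4.4.** For every $B$, every $D$ and every $q\in[1,\infty]$,

$$\mathcal E_q(D,N)\le C_q(\ln N)^4\,\Phi_q(D,N/L).$$

The algorithm sweeps the coarse levels. It then follows sampled values to finer levels, with probabilities that depend on their apparent regret or on their cost so far. Appendix A.1 gives the algorithm and the proof.

## 5 Lower Bounds

In this section $B$ is the uniform grid $\{i/|B|:1\le i\le|B|\}$. Let $D_a$ be the restriction of $D$ to $[a,1]$, without renormalization.

**Theorem 5.1.** Fix $a\in(0,1/2]$. Let $N$ be sufficiently large in terms of $a$, let $|B|\ge N^2$, and put $t=\max\{1,N/\ln|B|\}$. For every $D$ with $D_a\ne0$ and every $q\in[1,\infty]$,

$$\mathcal E_q(D,N)\ge c_a\,\Phi_q(D_a,t).$$

The hard auction is a lottery over many hidden reserve prices, and is exactly IC. In the alternative, a few reserves go uncharged when the bid equals them. Neither auction ever charges a loser, or charges a winner more than her bid. The proof is in Appendix A.2.

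### 5.1 Discussion

For $D$ supported on $[a,1]$ and $N^2\le|B|\le e^N$, Theorems 4.4 and 5.1 match up to a factor $O(\ln^4N)$. We now evaluate the rate in the main cases.

**Corollary 5.2.** Let $N$ be large, $N^2\le|B|\le e^N$ and $t=N/\ln|B|$.

1. The advertiser problem at a value $v\ge a$ and the DSP problem both have minimax error $\Theta(t^{-1/3})$.
2. If $D$ is uniform on $B$, then $\mathcal E_1=\Theta(t^{-2/5})$ and $\mathcal E_q=\tilde\Theta(t^{-\alpha_q})$, where $\alpha_q=\min\{\frac25,\frac13+\frac1{6q}\}$.
3. If $D$ is uniform on $d$ values spread evenly over $[1/2,1]$, then $\mathcal E_1=\tilde\Theta\big((dt)^{-1/3}+t^{-2/5}\big)$.

*Proof.* For a point mass, $s=k=1$ gives $\Phi_q=t^{-1/3}$. Part 1 follows from Theorems 3.1 and 5.1.

For part 2, note that $k\delta_s\ge t^{-1/3}\ge1/|B|$. Hence $Q(k,k\delta_s)\asymp\min\{1,k^2\delta_s\}$ for both $D$ and $D_{1/2}$. For $s\le t^{1/5}$, the best $k$ is of order $\delta_s^{-1/2}$, and the term in (6) is of order

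$$\delta_s\big(s\sqrt{\delta_s}\big)^{1/q}=t^{-\frac13-\frac1{6q}}\,s^{\frac5{6q}-\frac13}.$$

If $q\ge5/2$, this is largest at $s=1$. Otherwise it is largest at $s\asymp t^{1/5}$, where it is of order $t^{-2/5}$. Each larger $s$ contributes at most $\delta_s\le t^{-2/5}$. Now apply Theorems 4.4 and 5.1, and Theorem 4.1 with $\kappa=2$.

For part 3, $Q_D(k,\ell)\asymp\min\{1,k/d\}+\min\{1,k\ell\}$. The first summand contributes $\max_s\delta_s\min\{1,s/d\}=(dt)^{-1/3}$. The second contributes order $t^{-2/5}$, as above. ∎

By part 3, averaging over $d$ separated advertisers *divides* the number of auctions needed by about $d$, until it reaches $\epsilon^{-5/2}\ln|B|$. No distribution on $[a,1]$ improves on this, since $Q_D(k,\ell)\ge\frac12\min\{1,k\ell\}$ always holds.

## 6 Extensions and Discussions

### 6.1 Coarser grids

The condition $|B|\ge N^2$ serves to capture the factor $\ln|B|$. If $|B|\ge C_aN^{2/3}$, then Theorem 5.1 still holds with $t=N$. We prove this at the end of Appendix A.2.

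### 6.2 Continuous bid space

Letting $|B|\to\infty$ in Theorem 5.1 gives a constant lower bound, so monotonicity alone does not suffice as the grid becomes continuous. Feng et al. [1] suggest a Lipschitz assumption. Under that assumption our exponents are unchanged.

**Theorem 6.1.** Let bids range over $[0,1]$, let $D$ be uniform on $[0,1]$, and let $g$ and $p$ be nondecreasing and $1$-Lipschitz. The minimax error for $R_q$ is $\tilde\Theta(N^{-\alpha_q})$.

*Proof.* Rounding bids and values to a grid of $N$ points changes $r$ by $O(1/N)$. Theorem 4.4 and the calculation in Corollary 5.2 give the upper bound.

For the lower bound, start from $g(b)=\frac12+\frac b4$ and $p(b)=b^2/8$. This auction is IC, and $U(v)-u(v,b)=(v-b)^2/8$. Let a bid $b$ return

$$(1,b),\ (1,0),\ (0,0)\quad\text{with probabilities}\quad\frac{p(b)}b,\quad g(b)-\frac{p(b)}b,\quad1-g(b),\tag{8}$$

where $0/0=0$.

Divide $[1/2,1]$ into $k\ge4$ equal intervals, and each interval into $k$ equal blocks. Choose $s$ intervals uniformly at random, and mark one uniformly random block in each. On every marked block, add to $g$ a tent with slopes $\pm1/4$ and height $1/(16k^2)$. The new rules are still nondecreasing and $1$-Lipschitz.

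In a chosen interval, consider the values outside the marked block and within $1/(4k)$ of the tent's peak. They have measure at least $1/(8k)$. Each gains at least $\frac1{32k^2}-\frac1{128k^2}$ by bidding the peak. Thus $R_q\ge ck^{-2}(s/k)^{1/q}$.

The probabilities in (8) that change are at least $1/4$. A bid in a marked block therefore contributes $O(k^{-4})$ to the Kullback–Leibler (KL) divergence, and other bids contribute nothing. Each block is marked with probability $s/k^2$. The divergence from the IC transcript to the perturbed one, averaged over the marks, is thus $O(Ns/k^6)$.

By Pinsker's inequality, the two cases cannot be distinguished when this is a small constant. Taking $s=k=\lceil CN^{1/5}\rceil$ gives $\Omega(N^{-2/5})$. Taking $s=1$ and $k=\lceil CN^{1/6}\rceil$ gives $\Omega(N^{-1/3-1/(6q)})$. ∎

## 7 Conclusion

The cost of measuring IC regret is governed by how concentrated the advertisers' values are, through formula (6). A diverse population is cheaper to audit than a single advertiser. We have not closed the polylogarithmic gap for general $D$ and $q$, and our lower bounds do not cover very coarse grids or values tending to zero. Our algorithms are fully sequential and have not been tested experimentally. It would be useful to know how few rounds of adaptivity suffice for the exponent $2/5$.

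## References

[1] Z. Feng, O. Schrijvers, E. Sodomka. Online learning for measuring incentive compatibility in ad auctions. WWW 2019. arXiv:1901.06808.

[2] S. Lahaie, A. Muñoz Medina, B. Sivan, S. Vassilvitskii. Testing incentive compatibility in display ad auctions. WWW 2018.

[3] Y. Deng, S. Lahaie, V. Mirrokni, S. Zuo. A data-driven metric of incentive compatibility. WWW 2020.

[4] M.-F. Balcan, T. Sandholm, E. Vitercik. Estimating approximate incentive compatibility. EC 2019. arXiv:1902.09413.

[5] P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, S. Ravindranath. Optimal auctions through deep learning. ICML 2019.

[6] J. Milionis, W. Pires. On testing the incentive compatibility of single-parameter allocation mechanisms. arXiv:2609.17406.

[7] R. Kleinberg, T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. FOCS 2003.

[8] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. SODA 2023. arXiv:2111.03158.

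[9] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Description complexity of regular distributions. EC 2023. arXiv:2305.05590.

[10] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA 2007.

[11] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. ICALP 2024. arXiv:2311.00840.

[12] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC 2008.

[13] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[14] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[15] M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. Statistics and Computing, 2019.

[16] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. Journal of Mathematical Economics, 1987.

[17] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing, 2006.

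## A Appendix

### A.1 Proof of Theorem 4.4

Theorem 3.1 covers $q=\infty$, so let $q<\infty$. Constants may depend on $q$. Fix $1\le t\le N$ and write

$$\epsilon=\Phi_q(D,t),\qquad R=R_q,\qquad\Lambda=1+\log_2t.$$

We obtain error $O(\Lambda^2\epsilon)$ at expected cost $O(Lt\Lambda^3)$, and choose $t$ at the end. Note that $t^{-2/3}/2\le\epsilon\le1$, where the lower bound comes from $s=k=1$ in (6).

First sweep all levels up to $j_0=\lfloor\log_8t\rfloor$, at cost $O(Lt)$. Let $J(v)$ be the last level with $w_j(v)\le t$. By (4), $j_0\le J(v)\le\log_4t$.

**Classes of values.** For $j\ge j_0$ and a power of two $m\ge1$, define the class

$$V=\{v:\ j\le J(v),\ m\le m_j(v)<2m\}.$$

There are at most $\Lambda$ levels, each with at most $\Lambda$ nonempty classes. For a nonempty class put

$$h=h_j,\qquad M=D(V),\qquad\nu=\frac t{m4^j}\ge1,\qquad y=\frac{hM^{1/q}}\epsilon.$$

On $V$ we have $t/\nu\le w_j<2t/\nu$.

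**Lemma A.1.** Every nonempty class satisfies $y^q\le C\nu$ and $y^2\le C\nu$.

*Proof.* Let $k=1/(mh)$, which is a positive integer. Then $\nu=kth^3$, and Lemma 4.3 gives $M\le CQ_D(k,kh)$.

First take $s=\lceil k/\nu\rceil\le k$. Since $j\ge j_0$, we have $k/\nu=1/(th^3)>1/8$. Hence $s\le9k/\nu$ and $h/3\le\delta_s\le h$. It follows that $Q_D(k,kh)\le3Q_D(k,k\delta_s)$, and the pair $(s,k)$ in (6) gives $\epsilon\ge ch(M/\nu)^{1/q}$.

Next take $s'=k'=\lceil k\sqrt\nu\rceil$. Since $k\sqrt\nu\,t=\nu^{3/2}/h^3$, we have

$$\delta_{s'}\ge\frac h{2\sqrt\nu},\qquad k'\delta_{s'}=(k')^{2/3}t^{-1/3}\ge kh.$$

The pair $(s',k')$ in (6) gives $\epsilon\ge chM^{1/q}/\sqrt\nu$. ∎

Until the final step, suppose that we know a number $\rho\ge\max\{R,\epsilon\}$.

**Bias.** Let $S=\mathbb E\,r_{J(v)}(v)^q$. By (4), $w_{J(v)}(v)>t/8$, so the class of $v$ at level $J(v)$ has $\nu<16$. Each level has at most four such classes. By (3) and Lemma A.1, each contributes at most $(28h)^qM\le C\epsilon^q$ to $\mathbb E(r-r_J)^q$. Hölder's inequality gives

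$$0\le R^q-S\le qR^{q-1}\|r-r_J\|_{L_q(D)}\le C\Lambda\epsilon\rho^{q-1}.\tag{9}$$

**The estimator.** For $j>j_0$, put

$$\Delta_j=r_j^q-r_{j-1}^q,\qquad\bar r_j=\min_{0\le i<j}(r_i+28h_i).$$

By (3),

$$0\le\Delta_j\le Ch_jr^{q-1},\qquad r\le\bar r_j\le r+56h_j.\tag{10}$$

Define the sampling intensity

$$\lambda_j(v)=\begin{cases}(h_j/\epsilon)^q\,\big(t/w_j(v)\big)^{1-q/2},&1\le q<2,\\[2pt](h_j/\epsilon)^2\,\big(\bar r_j(v)/\rho\big)^{q-2},&q\ge2.\end{cases}$$

It is positive, nonincreasing in $j$, and known once level $j-1$ is complete.

Draw a Poisson process of points $(v,z)$ on $B\times(0,\infty)$ with intensity $D\times\text{Lebesgue}$. For each point, continue Regret-Zoom$(v)$ to level $j>j_0$ as long as $w_j(v)\le t$ and $z\le\lambda_j(v)$. The sweep determines $\lambda_{j_0+1}$ everywhere, so only finitely many points need to be generated. Set

$$\hat S=\mathbb E\,r_{j_0}^q+\sum_{j>j_0}\ \sum_{(v,z)}\mathbf 1\{j\le J(v),\ z\le\lambda_j(v)\}\,\frac{\Delta_j(v)}{\lambda_j(v)}.$$

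The first term is computed exactly from the sweep. By the mean formula for Poisson sums, $\mathbb E\hat S=S$. A class $V$ contributes $\mathbb E[\Delta_j^2/\lambda_j;V]$ to the variance of the level-$j$ sum, and at most $CL\,\mathbb E[\lambda_jw_j;V]$ to the expected cost. We claim that

$$\mathbb E[\Delta_j^2/\lambda_j;V]\le C\epsilon^2\rho^{2q-2},\qquad\mathbb E[\lambda_jw_j;V]\le Ct.\tag{11}$$

*Case $q<2$.* Hölder's inequality gives $\mathbb E[r^{2q-2};V]\le\rho^{2q-2}M^{(2-q)/q}$. Using (10) and $\nu/2<t/w_j\le\nu$, the two expectations in (11) are at most

$$C\epsilon^2\rho^{2q-2}(y/\sqrt\nu)^{2-q}\qquad\text{and}\qquad2t\,(y/\sqrt\nu)^q.$$

Lemma A.1 now gives (11).

*Case $q\ge2$.* By (10), $\Delta_j^2/\lambda_j\le C\epsilon^2\rho^{q-2}r^q$, which gives the first bound. Hölder's inequality gives $\mathbb E[r^{q-2};V]\le\rho^{q-2}M^{2/q}$. Using (10), $\rho\ge\epsilon$ and Lemma A.1,

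$$\mathbb E[\lambda_jw_j;V]\le\frac{Ct}\nu\Big(\frac h\epsilon\Big)^2\Big(M^{2/q}+\Big(\frac h\epsilon\Big)^{q-2}M\Big)=\frac{Ct}\nu(y^2+y^q)\le Ct.$$

This proves (11).

Summing over classes, the expected cost is $O(Lt\Lambda^2)$. Each level sum has variance $O(\Lambda\epsilon^2\rho^{2q-2})$. By the triangle inequality, $\hat S$ has standard deviation $O(\Lambda^{3/2}\epsilon\rho^{q-1})$. Put $\epsilon'=C\Lambda^2\epsilon$ with $C$ large. By (9) and Chebyshev's inequality, with probability at least $1-1/(100\Lambda)$,

$$|\hat S-R^q|\le\epsilon'\rho^{q-1}.\tag{12}$$

**Finding $\rho$.** Start with $\rho=1$. Using a fresh Poisson process, compute $\bar R=(\hat S+\epsilon'\rho^{q-1})^{1/q}$. If $\bar R>\rho/2$, output $\bar R$. Otherwise halve $\rho$ and repeat, outputting $0$ once $\rho<\epsilon$.

There are at most $2\Lambda$ rounds. Inequality (12) implies $\bar R\ge R$, so it preserves the invariant $\rho\ge R$. Hence (12) holds in all rounds with probability at least $0.98$. In that event an output of $0$ has error at most $\epsilon$, and an output $\bar R>\rho/2$ satisfies

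$$0\le\bar R-R\le\frac{\bar R^q-R^q}{\bar R^{q-1}}\le2^q\epsilon'.$$

The total expected cost is $O(Lt\Lambda^3)$. Choose $t=cN/(L\ln^3N)$, so that this is at most $N/10$, and apply Markov's inequality. If this choice gives $t<1$, then $\Phi_q(D,t)\ge1$ and the output $0$ suffices. In both cases, (7) bounds the error by

$$C(\ln N)^2\,\Phi_q(D,t)\le C(\ln N)^4\,\Phi_q(D,N/L).\qquad∎$$

### A.2 Proof of Theorem 5.1

Constants may depend on $a$. Masses are measured by $D_a$, and $Q=Q_{D_a}$.

**Parameters.** Let $(s,k)$ attain the maximum in (6), taking $s=k=1$ if $q=\infty$. Put $h=\delta_s\le1$ and $\mu=Q(k,kh)/k$. Then $\Phi_q(D_a,t)=h(s\mu)^{1/q}$ and $sth^3=1$. For finite $q$, maximality gives

$$Q(k',k'h)\le k'\mu\qquad\text{for all }k'\ge s.\tag{13}$$

We also have $kh\le2$. Otherwise $(k-1)h\ge1$, so one interval of length $(k-1)h$ covers all the mass. The pair $(\min\{s,k-1\},k-1)$ would then give a larger term in (6).

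Put $m=\lceil1/(kh)\rceil$. Then

$$1/h\le km\le3/h,\qquad m\le2N^{1/3}.$$

Partition $[a,1]$ into $\lceil2m/a\rceil$ equal intervals, called *sites*. Their length $\ell$ satisfies $c\,kh\le\ell\le a/(2m)\le kh$. An interval of length $kh$ meets $O(1)$ sites. Hence the $k$ heaviest sites have total mass at least $c_0k\mu$, for a constant $c_0\in(0,1]$. Keep only these sites, or all sites if there are fewer than $k$.

**Lemma A.2.** There is a random set of kept sites that always has mass at least $cs\mu$, and that contains each site with probability at most $Cs/k$.

*Proof.* Put $\tau=c_0/6$. If $\tau k<s$, take all kept sites. This case includes $q=\infty$.

Otherwise let $k'=\lceil2\tau k\rceil\in[s,3\tau k]$. Each site is covered by at most $1/\tau$ intervals of length $k'h$. The $\lfloor\tau^2k\rfloor$ heaviest sites are therefore covered by $k'$ such intervals. By (13), their mass is at most $3\tau k\mu=c_0k\mu/2$.

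It follows that each of the $k^*=\lfloor\tau^2k\rfloor+1$ heaviest sites has mass at least $c_0\mu/2$. Choose $\min\{s,k^*\}$ of them uniformly at random. Both claims follow from $k^*\ge\tau^2k\ge\tau s$. ∎

**The IC auction.** Split each kept site into $m$ equal blocks. Since $m\le2N^{1/3}$ and $|B|\ge N^2$, every block contains at least $W=c|B|^{2/3}$ bids. Independently in each block $i$, choose a uniformly random bid $\xi_i$, called its *reserve*.

Let $\gamma=\beta h$, where $\beta\le1/12$ is a small constant, so that $km\gamma\le1/4$. Define

$$g_\xi(b)=\tfrac14+\tfrac14\mathbf 1\{b\ge a\}+\gamma\sum_i\mathbf 1\{\xi_i\le b\},$$

$$p_\xi(b)=\tfrac a4\mathbf 1\{b\ge a\}+\gamma\sum_i\xi_i\mathbf 1\{\xi_i\le b\}.$$

These are the expected rules of a lottery over posted prices, so they are monotone and $r\equiv0$. Generate outcomes by (8). For $b\ge a$, all three probabilities are at least $a/4$. For $b<a$, the law does not depend on $\xi$.

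**The manipulable auction.** Independently of $\xi$, choose sites by Lemma A.2 and mark one uniformly random block in each. For every marked block $i$, lower the payment at the single bid $\xi_i$ by $\gamma\xi_i$. The payment rule remains nondecreasing, and the same bounds hold for the probabilities in (8).

Let $v\ne\xi_i$ lie in the site of a marked block $i$. Its truthful utility is unchanged. In the IC auction, bidding $\xi_i$ loses at most $\gamma m\ell\le a\gamma/2$, because at most $m$ reserves lie between $v$ and $\xi_i$, all within $\ell$ of $v$. The discount is at least $a\gamma$. Hence $r(v)\ge a\gamma/2$.

Given the marks, the expected mass of the marked reserves is at most a $1/W$ fraction of the mass of the chosen sites. By Markov's inequality, with probability at least $1-2/W\ge0.9$,

$$R_q\ge\frac{a\gamma}2\Big(\frac{cs\mu}2\Big)^{1/q}\ge c'\beta\,\Phi_q(D_a,t)=:\Gamma.\tag{14}$$

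**Few reserves are found.** Fix an algorithm, and include its random seed in the transcript. Let $H$ be the number of distinct reserves among its bids. Let $P$ be the joint law of $\xi$ and the transcript under the IC auction.

Fix a deterministic choice of reserves $\xi^\circ$. Let $P^\circ$ be the law under which the transcript is generated with $\xi^\circ$, while $\xi$ is drawn independently of it.

A bid lies in at most one block, and the blocks have total length at most one. Therefore $|g_\xi-g_{\xi^\circ}|\le\gamma$ and $|p_\xi-p_{\xi^\circ}|\le2\gamma$ at every bid. Bounding KL by $\chi^2$ in each auction and applying the chain rule gives

$$\mathrm{KL}(P\,\|\,P^\circ)\le CN\gamma^2.$$

Under $P^\circ$, given the transcript, $H$ is a sum of independent Bernoulli variables with total mean at most $N/W$. Thus $\ln\mathbb E_{P^\circ}e^{\lambda H}\le e^\lambda N/W$ for $\lambda>0$. We apply the Donsker–Varadhan inequality

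$$\lambda\,\mathbb E_PH\le\mathrm{KL}(P\,\|\,P^\circ)+\ln\mathbb E_{P^\circ}e^{\lambda H}$$

with $e^\lambda=|B|^{1/12}$. Since $N\le|B|^{1/2}$, this gives

$$\mathbb E_PH\le Ct\gamma^2+C|B|^{-1/12}.$$

**Indistinguishability.** Couple the runs on the two auctions so that they agree until the algorithm bids a marked reserve. The IC run is independent of the marks, and each block is marked with probability at most $Cs/(km)\le Csh$. Using $sth^3=1$ and $sh\le2$, the runs differ with probability at most

$$Csh\,\mathbb E_PH\le C\beta^2+C|B|^{-1/12}\le0.1,$$

for small $\beta$ and large $N$.

Suppose that the algorithm has error at most $\Gamma/3$ with probability $2/3$ on every auction. On the IC auction, its output exceeds $\Gamma/2$ with probability at most $1/3$. On the manipulable auction, (14) shows that this probability is at least $0.9\cdot\frac23=0.6$. This contradicts the coupling, so $\mathcal E_q(D,N)\ge\Gamma/3$. ∎

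**Coarser grids.** Suppose only that $|B|\ge C_aN^{2/3}$, and use the same construction with $t=N$. Every block then contains at least two bids. Let $\xi_i$ be a bid of least mass in block $i$, so that (14) always holds.

A bid at a marked reserve contributes $O(\gamma^2)$ to the divergence from the IC transcript to the manipulable one, and other bids contribute nothing. Averaged over the marks, the divergence is at most $CN\gamma^2sh=C\beta^2$. For small $\beta$, Pinsker's inequality bounds the total variation distance by $0.1$, and the same contradiction follows. ∎
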